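# Near-Optimal Federated Learning along Lossy Chains on Arbitrary Reciprocal Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated random walk learning, a server sends $M$ chains of $Q$ clients through a wireless network in each round, and one failed hop destroys a chain. The known convergence bound contracts only if more than three quarters of all possible paths are used in every round, and it leaves an error floor. We give an algorithm for the same chain protocol that converges linearly without a floor, for every $M$ and every level of heterogeneity. We also prove a lower bound for randomized algorithms on each given reciprocal network. Under mild conditions on the hop budget and the condition number, the two bounds agree up to polylogarithmic factors and a constant rescaling of the heterogeneity parameters. Both are governed by the length of a tree that spans a random sample of clients, where a link with success probability $E$ has length $1/Q+\ln(1/E)$. The characterization holds with and without the Polyak–Łojasiewicz condition.

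## I. Introduction

### A. Motivation

Wang et al. [1] introduced federated random walk averaging (FedRW). The model travels along $M$ parallel chains of clients, and the server averages the chains that return. Let $\psi$ be the number of possible paths, let $P_m$ be the delivery probability of chain $m$, and put $x=1-\psi^{-1}\sum_mP_m$. Suppose that the objective is $L$-smooth, satisfies the $\mu$-Polyak–Łojasiewicz (PŁ) condition and has initial gap $\Delta$, and that the clients are $(\alpha,\sigma)$-dissimilar. Theorem 1 of [1] states that

$$
\mathbb E[F(w^{t+1})-F^*]\le \mathcal J^t\Delta+\frac{2\alpha^2x}{L}\,\frac{1-\mathcal J^t}{1-\mathcal J},\qquad \mathcal J=1-\frac{\mu}{L}(1-4\sigma^2x). \tag{1}
$$

Since $\sigma\ge1$, the condition $\mathcal J<1$ forces $M>3\psi/4$, although $\psi$ typically grows exponentially in $Q$. Even then, a floor of at least $2\alpha^2x/\mu$ remains. The authors leave open both a matching lower bound and an analysis without the PŁ condition. We address both questions by determining how fast any algorithm can learn through such chains on a given network.

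### B. Related Work

For heterogeneous data, Even [2] bounds the convergence of a single random walk through mixing and hitting times. Sarkar et al. [3] obtain the optimal mixing dependence under the PŁ condition. Yeh and Chen [4] prove lower bounds for several tokens on complete graphs. Bai et al. [5] give nearly tight decentralized PŁ bounds in terms of the spectral gap, with a lower bound on a specially chosen graph. Tyurin and Richtárik [6] and Tyurin [7] obtain near-optimal time bounds on weighted graphs in which all nodes work concurrently.

For unreliable links, bounds of the form (1) go back to Chen et al. [8]. Xiang et al. [9] correct the bias caused by unequal failure rates of server–client links. To our knowledge, no earlier work gives the optimal rate for parallel multi-hop chains with losses. Table I summarizes the comparison.

**Table I. Comparison with the closest results.**

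| Work | Communication | Losses | Lower bound |
|---|---|---|---|
| [1] | $M$ chains | Per link | None |
| [2], [3] | One prescribed Markov chain | No | Via hitting or mixing time |
| [4] | Several tokens | No | Complete graphs |
| [5]–[7] | All nodes concurrently | No | Spectral gap or weighted graphs |
| This paper | $M$ routed chains | Per link | Each given reciprocal network |

Several of our tools are borrowed. The gradient estimator is a form of nested, or tree-based, variance reduction [10], [11]. The routing arguments use tour splitting [12], ball growing [13] and greedy Steiner trees [14]. The hard instance builds on zero-chains [15], noise confined to the frontier [16], geometric stages for PŁ functions [17], and the placement of information on distant nodes [18]. Spreading each stage of a hard function over many components is the idea of Peng et al. [19]. We implement it differently, with one private coordinate for each group of clients.

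### C. Contribution and Organization

- **Convergence without a floor.** Our algorithm, federated random tours (FedRT), converges linearly under the objective assumptions of [1], with no condition linking $M$, $\sigma$ and the link reliabilities (Theorem 1).
- **A matching lower bound.** FedRT is near-optimal, network by network, in a class of algorithms that contains FedRW (Theorem 2). The main step shows that whenever a random sample is expensive to visit, the network contains separated groups of clients that slow down every algorithm.
- **Analysis beyond PŁ.** The same network quantity gives the complexity of finding stationary points (Theorem 3).
- **Explicit rates.** We evaluate the answer on complete graphs, grids and lines (Corollary 1).

FedRT keeps the chains and the loss model of [1], but changes the routes and the update rule. We do not claim that plain FedRW attains these rates.

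Section II gives the model and Section III the algorithm. Section IV contains the convergence results, Section V applies them, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Learning Objective

Each client $i\in\mathcal U=\{1,\dots,U\}$, where $U\ge2$, has a differentiable loss $f_i:\mathbb R^D\to\mathbb R$. The objective is $F=U^{-1}\sum_if_i$, with infimum $F^*$. Training starts at $w^0=0$, and $F(0)-F^*\le\Delta$. As in the proof of (1), gradients are exact and there is no projection.

The *mass* of $A\subseteq\mathcal U$ is $\pi(A)=|A|/U$. We write $\ell=\log_2(4MQU)\ge3$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

### B. Network and Transmission Model

A transmission from node $i$ to node $j$ succeeds with known probability $E_{ij}$, independently of all other transmissions. Absent links have $E_{ij}=0$. In [1], $E_{ij}$ is determined by the packet size and the retransmission limit. Except in Remark 2, links are reciprocal: $E_{ij}=E_{ji}$.

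In each round the server launches at most $M$ chains. A chain makes at most $Q$ client visits and then returns to the server. It is *delivered* if all its transmissions succeed, and its content is lost otherwise. Clients retain nothing between visits, as in FedRW. Repeated visits are allowed; [1] excludes them in its scheduling problem but not in its theorem.

Give each client-to-client link the length $1/Q+\ln(1/E_{ij})$, and define the metric

$$
d(i,j)=\min\{1,\ \text{length of a shortest walk from $i$ to $j$ through clients}\}. \tag{2}
$$

Let $\sqrt{p_i}$ be the largest success probability of a route from the server to $i$, so that $p_i$ is the best round-trip probability. Fix one such route for each client, and let $h$ be the largest number of intermediate clients on these routes. We assume that

$$
p_i>0\ \text{ for all } i,\qquad \beta:=1-2h/Q>0.
$$

This says that the best round trip to each client fits into one chain. If a client walk of length $x$ joins $i$ and $j$, appending it to the route to $i$ shows that

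$$
p_j\ge e^{-2x}p_i. \tag{3}
$$

### C. Data Heterogeneity

**Definition 1.** The losses are $(\alpha,\sigma)$-dissimilar, where $\alpha\ge0$ and $\sigma\ge1$, if for all $w$,

$$
\frac1U\sum_i\|\nabla f_i(w)\|^2\le\alpha^2+\sigma^2\|\nabla F(w)\|^2. \tag{4}
$$

This is weaker than the condition of [1], which bounds each $\|\nabla f_i(w)\|^2$ by the right side.

**Definition 2.** Put $h_i=f_i-F$. The losses are $\delta$-similar if for all $w,w'$,

$$
\frac1U\sum_i\|\nabla h_i(w)-\nabla h_i(w')\|^2\le\delta^2\|w-w'\|^2. \tag{5}
$$

We allow $\delta=\infty$, which imposes nothing and is the setting of [1]. If every $f_i$ is $L$-smooth, then (5) holds with $\delta=L$.

## III. Proposed FedRT and Problem Formulation

### A. Federated Random Tours

Let $B_0$ be a closed $d$-ball of smallest radius $R_0$ among those with mass at least $1/4$. The *hub* $o$ is a client of $B_0$ with the largest $p_i$. Put $c_0=1+1/(Mp_o)$.

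For a list $X$ of clients, consider the trees on $X\cup\{o\}$ rooted at $o$. Let $r_i$ be the distance from a vertex $i\ne o$ to its parent, and define

$$
\operatorname{cost}(X)=\min_{\text{trees}}\Big[c_0\min\Big\{1,\sum_ir_i\Big\}+\frac1M\sum_i\frac{r_i}{p_i}\Big]. \tag{6}
$$

The first term measures sequential delay, and the second measures work that the chains can share.

Let $\bar U$ be the least power of two that is at least $U$, and let $\mathcal B=\{1,2,4,\dots,\bar U\}$. For $m<\bar U$, an *$m$-sample* is a list of $m$ independent uniform clients. The $\bar U$-sample lists every client once. For $m\in\mathcal B$, define

$$
c(m)=\text{the smallest median of the cost of an $m$-sample}. \tag{7}
$$

Let $\mathcal D_m$ be the law of an $m$-sample conditioned on having cost at most $c(m)$. The conditioning event has probability at least $1/2$. Hence, for fixed vectors $z_i$ with mean $\bar z$,

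$$
\mathbb E_{X\sim\mathcal D_m}\big\|\operatorname{avg}_{i\in X}z_i-\bar z\big\|^2\le\frac{2\cdot\mathbf 1_{m<\bar U}}{mU}\sum_i\|z_i-\bar z\|^2. \tag{8}
$$

FedRT repeats the following procedure, which we call a *window*.

> **Algorithm 1: One window of FedRT**
>
> **Input:** model $w_0$, learning rate $\lambda$, sample size $n\in\mathcal B$, number of steps $N$, duration $\tau$ in rounds.
>
> 1. For $b=1,2,4,\dots$, let $m_b$ be the least power of two that is at least $(4\ell\lambda\delta b)^2$. Let $K$ be the least such $b$ with $m_b>n$. If $\delta=\infty$, set $K=1$.
> 2. Draw a uniform $\hat u\in\{0,\dots,N-1\}$ and all the samples below, independently and in advance.
> 3. For $u=0,\dots,N-1$, compute $v_u$ as follows and set $w_{u+1}=w_u-\lambda v_u$.
>    - If $K\mid u$, use $X_u\sim\mathcal D_n$ and $v_u=\operatorname{avg}_{i\in X_u}\nabla f_i(w_u)$.
>    - Otherwise, let $b$ be the largest power of two dividing $u$. Use $X_u\sim\mathcal D_{m_b}$ and $v_u=v_{u-b}+\operatorname{avg}_{i\in X_u}[\nabla f_i(w_u)-\nabla f_i(w_{u-b})]$.
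> 4. After $\tau$ rounds, adopt $w_{\hat u}$ if the computation has finished, and keep $w_0$ otherwise.

### B. Wireless FedRT Learning Procedure

The proof of the next lemma specifies the routes.

**Lemma 1.** For any fixed samples, the $N$ steps can be executed in an expected number of rounds at most

$$
\frac{C\ell}{\beta}\Big(c_0+\sum_u\operatorname{cost}(X_u)\Big).
$$

*Proof.* A client walk of length less than $\beta$ has fewer than $Q-2h$ hops. With the fixed server routes attached at both ends, it is an admissible chain. If the walk starts at $v$, then by (3) the chain is delivered with probability at least $p_v/e^2$.

Take an optimal tree for each sample. Call a step *short* if $\sum_ir_i<\beta/4$, and *long* otherwise.

*Short steps.* Traversing each tree edge twice gives a tour from $o$ of length less than $\beta/2$. A chain collects the required average on this tour and updates the model at $o$. Pack consecutive short steps greedily into bundles of total length less than $\beta$. Every bundle has length above $\beta/2$, unless it precedes a long step or ends the window.

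Send $M$ copies of the current bundle in each round until one is delivered. This takes at most $1+e^2/(Mp_o)\le e^2c_0$ rounds in expectation. A short step has cost at least $c_0\sum_ir_i$, and a long step has cost at least $c_0\beta/4$. So the total time for bundles obeys the claimed bound.

*Long steps.* Delete the tree edges with $r_i=1$. Traverse each remaining component from its root, using every edge twice. Cut each traversal into segments as follows. When the next edge would bring the current segment's length to $\beta$ or more, skip that edge and start a new segment at its far end. This gives at most $2U$ segments, which cover the sample. Assign each sampled client to one segment containing it.

The first segment of a component starts at $o$ or at a client with $r_i=1$. Any other starting point $v$ is preceded by a segment and a skipped edge, of total length in $[\beta,2)$. By (3),

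$$
\frac1{p_v}\le\frac{e^4}{\beta}\sum\frac{r_i}{p_i},
$$

where the sum is over those edge traversals. Each traversal is charged at most once. Therefore

$$
W:=\sum_{\text{segment starts }v}\frac1{p_v}\le\frac1{p_o}+\frac C\beta\sum_i\frac{r_i}{p_i}.
$$

Send $\lceil e^2\ln(4U)/p_v\rceil$ copies of each segment, $M$ per round. With probability at least $1/2$, every segment is delivered and the server adds the partial sums. Otherwise, repeat. The expected time is at most $2(1+C\ell W/M)\le C\ell\operatorname{cost}(X_u)/\beta$. ∎

**Remark 1.** We treat $E_{ij}$ as a success probability per message. FedRT messages hold $O(\ell)$ vectors in addition to routing information. When $\delta=\infty$, they need only one vector on the server routes and two on tours and segments, since the computation can stop at step $\hat u$. In that case Lemma 1 remains true even if sending two vectors squares $E_{ij}$: the bound $p_v/e^2$ becomes $p_v/e^3$.

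### C. Problem Formulation

A *chain algorithm* is any randomized method in the model of Section II-B. It knows the network and all parameters, and it may use shared randomness and messages of any size. A visited client queries its own $f_i$ and $\nabla f_i$, rewrites the message, and chooses the next hop. The server remembers all delivered messages.

We require only that the number of queries per visit, and the norms of the queries and the output, have finite bounds independent of $D$. FedRW on a domain of fixed radius is a chain algorithm. So is FedRT, because (4) and smoothness of $F$ bound its iterates independently of $D$.

For a class of instances, let $T^*(\varepsilon)$ be the least $T$ for which some $T$-round chain algorithm achieves $\mathbb E[F(w^T)-F^*]\le\varepsilon$ on every instance, in every dimension. Our aim is to determine $T^*(\varepsilon)$ for the given network.

## IV. Convergence Analysis over Unreliable Wireless Links

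### A. Convergence Upper Bound

**Assumption 1.** $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.

**Assumption 2.** $\nabla F$ is $L$-Lipschitz.

Our class consists of the instances that satisfy these assumptions, (4) and (5), with $0<\mu\le L\le\delta\le\infty$. Define

$$
L_m=\min\{L,\delta/\sqrt m\},\qquad \Lambda(n)=\max_{m\in\mathcal B,\ m\le n}L_m\,c(m), \tag{9}
$$

with $\Lambda(n)=0$ for $n<1$. In the setting of [1], $\Lambda(n)=L\max_{m\le n}c(m)$.

**Theorem 1.** Let $n\in\mathcal B$ satisfy $n\ge\min\{16\sigma^2,\bar U\}$. Run FedRT with $\lambda=1/(2L)$, $N=\lceil16L/\mu\rceil$ and window duration

$$
\tau_n=\Big\lceil\frac{C\ell^3}{\beta}\Big(c_0+c(n)+\frac{\Lambda(n)}\mu\Big)\Big\rceil.
$$

Then the server's model after $t$ rounds satisfies

$$
\mathbb E[F(w^t)-F^*]\le2^{-\lfloor t/\tau_n\rfloor}\Delta+\frac{16\alpha^2}{\mu n}\,\mathbf 1_{n<\bar U}. \tag{10}
$$

*Proof.* See Appendix A. ∎

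**Remark 2.** Unlike (1), the bound (10) contracts for every $M$ and $\sigma$. Packet losses affect only its speed, and the choice $n=\bar U$ removes the floor.

Theorem 1 also extends to any directed network in which every client lies on a deliverable chain. Set $d(i,j)=1$ for $i\ne j$ and $\beta=1$, and let $p_i$ be the best delivery probability of a chain through $i$. Every tour and segment in Lemma 1 is then a single client, served by that best chain, and the proofs apply unchanged.

### B. Convergence Lower Bound

At optimality gap $z$, the relevant sample size is $s(z)=\sigma^2+\alpha^2/(\mu z)$. For $b>0$, put

$$
\mathcal T_b(\varepsilon)=\frac1\mu\int_\varepsilon^\Delta\Lambda\big(b\,s(z)\big)\,\frac{dz}z. \tag{11}
$$

**Theorem 2.** Suppose that $\min\{L,\delta/\sqrt U\}\ge C\mu$ and $0<\varepsilon\le\Delta/4$. On every network of Section II-B,

$$
\frac{\mathcal T_{1/C}(\varepsilon)}{C\ell^6}\ \le\ T^*(\varepsilon)\ \le\ \frac{C\ell^3}\beta\Big(\mathcal T_C(\varepsilon)+c_0\ln\frac\Delta\varepsilon\Big). \tag{12}
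$$

FedRT with increasing sample sizes attains the upper bound. The term containing $c_0$ can be dropped if $Q\le L/\mu$.

*Proof.* See Appendix D. ∎

**Remark 3.** For $\delta=\infty$, the first hypothesis is simply $L\ge C\mu$. If $Q\le L/\mu$ and $\beta$ is bounded below, the two sides of (12) differ only by powers of $\ell$ and a constant rescaling of $s$. The rescaling has no effect when $\sigma^2\ge CU$. In the networks of Section V, it costs only a constant factor.

The lower bound rests on the following notion.

**Definition 3.** A *barrier of mass $a$* consists of $k\ge2$ groups $A_1,\dots,A_k\subseteq\mathcal U$ and numbers $r,\theta>0$ such that:

- each group has mass at least $a$;
- distinct groups are at distance at least $r$;
- $1/p_i\ge\theta$ for all $i\in A_2\cup\dots\cup A_k$.

Its *delay* is $\gamma=\min\{1,(k-1)r\}+(k-1)r\theta/M$.

**Proposition 1.** For every $m\in\mathcal B$, there is a barrier of mass $1/(64m)$ and delay at least $c(m)/(C\ell^4)$.

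*Proof.* See Appendix B. ∎

**Proposition 2.** There is an absolute constant $C_1$ with the following property. Take a barrier of mass $a$ and delay $\gamma$, and let $4\varepsilon\le z\le\Delta$. Suppose that $s(z)\ge C_1/a$ and $L':=\min\{L,\delta\sqrt a\}\ge C_1\mu$. For every chain algorithm with

$$
T\le\frac{L'\gamma}{C\ell\mu}\ln\frac z\varepsilon \tag{13}
$$

rounds, there is an instance on which $F(w^T)-F^*\ge3\varepsilon/2$ with probability at least $0.7$.

*Proof.* See Appendix C. ∎

### C. Convergence without the PŁ Condition

Now drop Assumption 1. Let $T^{\rm nc}(\varepsilon)$ be the least number of rounds in which a chain algorithm achieves $\|\nabla F(w^T)\|^2\le\varepsilon$ with probability at least $2/3$ on every instance.

**Theorem 3.** Let $0<\varepsilon\le\Delta\min\{L,\delta/\sqrt U\}/C$ and $n_\varepsilon=\sigma^2+\alpha^2/\varepsilon$. Then

$$
\frac{\Delta\,\Lambda(n_\varepsilon/C)}{C\ell^5\,\varepsilon}\le T^{\rm nc}(\varepsilon)\le\frac{C\ell^3}\beta\Big(c_0+\frac{\Delta\,\Lambda(Cn_\varepsilon)}\varepsilon\Big).
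$$

*Proof.* See Appendix D. ∎

## V. Effect of Topology and Transmission Parameters

Suppose that every client has a server link with success probability $\sqrt p$, and that all client-to-client links have success probability $E$. Then $p_i=p$, and we can take $\beta=1$. Define the *effective chain length*

$$
H=\frac1{\min\{1,\ 1/Q+\ln(1/E)\}},
$$

and assume that $H\le U$. Table II defines $\bar\Lambda(n)$ for $1\le n\le U$.

**Table II. The function $\bar\Lambda(n)/L$.**

| Client graph | $\delta=\infty$ | $\delta=L$ |
|---|---|---|
| Complete | $\min\{1,\frac nH\}+\frac n{MpH}$ | $\frac{\sqrt{\min\{n,H\}}}H+\frac{\sqrt n}{MpH}$ |
| Square grid | $\min\{1,\frac{\sqrt{nU}}H\}+\frac{\min\{n,\sqrt{nU}/H\}}{Mp}$ | $\min\{1,\frac{\sqrt U}H\}+\frac{\min\{\sqrt n,\sqrt U/H\}}{Mp}$ |
| Line | $1+\frac{\min\{n,U/H\}}{Mp}$ | $1+\frac{\sqrt{\min\{n,U/H\}}}{Mp}$ |

**Corollary 1.** Assume the hypotheses of Theorem 2, together with $Q\le L/\mu$ and $\sigma^2\ge C$. In these networks, $T^*(\varepsilon)$ is within a factor $C\ell^3$ of

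$$
\frac1\mu\int_\varepsilon^\Delta\bar\Lambda\big(\min\{s(z),U\}\big)\frac{dz}z .
$$

This remains true if (4) is replaced by the client-by-client condition of [1].

*Proof.* Let $\nu_m$ equal $1$, $\sqrt{U/m}$ and $U/m$ for the three graphs, respectively. Put

$$
\zeta_m=m\min\{1,\nu_m/H\},\qquad \bar c(m)=\min\{1,\zeta_m\}+\frac{\zeta_m}{Mp}.
$$

Any $m$ clients and the hub are spanned by a tree with at most $m$ edges and at most $Cm\nu_m$ hops in total. On the grid, this follows by visiting square cells of side $\lceil\nu_m\rceil$ in snake order. Hence $c(m)\le C\bar c(m)$.

Conversely, divide the graph into $k=\Theta(m)$ nearly equal parts, with $k\ge2$. Use intervals on the line and rectangular cells of nearly equal sides on the grid. In these two cases keep only the first half of each part in each coordinate, rounded up. The result is a barrier with $a=\Theta(1/m)$, $ka=\Theta(1)$ and delay at least $\bar c(m)/C$.

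Use these barriers in Appendix D in place of Proposition 1. Maximizing $L_m\bar c(m)$ over $m\le n$ gives Table II up to constants. Rescaling $n$ by a constant changes each entry by at most a constant factor.

Finally, since $ka=\Theta(1)$, inequality (22) below shows that the hard instances satisfy

$$
\|\nabla f_i\|^2\le2\|\nabla F\|^2+Cm\min\{\mu z,\|\nabla F\|^2\}
$$

for every $i$. This implies the condition of [1] when $\sigma^2\ge2$ and $Cm\le s(z)-2$. ∎

**Remark 4.** In these networks, packet sizes and retransmission limits act only through $p$ and $H$. Increasing $Q$ beyond $1/\ln(1/E)$ gains at most polylogarithmic factors.

Parallel and sequential work can also reinforce each other. Take the complete graph with $\delta=L$, $p=1$, $U=H^2$, $M=\sqrt H$ and $\sigma^2\ge CU$. Up to logarithms, FedRT halves the gap in $L/(\mu\sqrt H)$ rounds. Every single-chain algorithm needs $L/\mu$ rounds, again up to logarithms. Even the error-free bound in Lemma 1 of [1], which uses all $\psi$ paths, gives only $L/\mu$.

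## VI. Conclusion

The cost of visiting a random sample of clients, measured in the metric (2), determines how fast a server can learn through lossy chains. This gives convergence without the floor or the participation threshold of (1), a nearly matching lower bound on each network, and an extension beyond the PŁ condition.

We have not determined the sharp powers of $\ell$ or the dependence on $\beta$. Matching bounds for directed networks, and for clients that keep state between visits, also remain open.

## Appendix A: Proof of Theorem 1

We first analyze one window without its deadline and without Assumption 1. Fix $w_0$ and put $\Delta_0=F(w_0)-F^*$. For any $N\ge1$, we show that

$$
\mathbb E\|\nabla F(w_{\hat u})\|^2\le\frac{8L\Delta_0}N+\frac{16\alpha^2}n\mathbf 1_{n<\bar U}, \tag{14}
$$

$$
\sum_u\operatorname{cost}(X_u)\le c(n)+C\ell^2N\Lambda(n)/L\quad\text{for all draws of the samples.} \tag{15}
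$$

**Estimation error.** Write

$$
\Theta_u=v_u-\nabla F(w_u),\qquad S=\sum_{u<N}\mathbb E\|v_u\|^2,\qquad \mathcal G=\sum_{u<N}\mathbb E\|\nabla F(w_u)\|^2.
$$

If $K\nmid u$, call the largest power of two dividing $u$ the *level* of $u$. Let $\xi_u$ be the sampling error of the gradient difference at that step. Every level $b$ satisfies $b^2\le m_b\le n\le2U$, so there are at most $\ell$ levels.

Put $\bar u=K\lfloor u/K\rfloor$. Unrolling the recursion expresses $\Theta_u$ as $\Theta_{\bar u}$ plus at most $\ell$ errors $\xi_{u'}$. An error $\xi_{u'}$ of level $b$ appears only for $u'\le u<u'+b$. The sample $X_{u'}$ is independent of $w_0,\dots,w_{u'}$, so (5) and (8) give

$$
\mathbb E\|\xi_{u'}\|^2\le\frac{2\delta^2\lambda^2b}{m_b}\sum_{u=u'-b}^{u'-1}\mathbb E\|v_u\|^2.
$$

At a fixed level these summation intervals are disjoint. By Cauchy–Schwarz and the choice of $m_b$,

$$
\sum_u\mathbb E\|\Theta_u\|^2\le2\sum_u\mathbb E\|\Theta_{\bar u}\|^2+2\ell\sum_b\frac{2\delta^2\lambda^2b^2}{m_b}S\le2\sum_u\mathbb E\|\Theta_{\bar u}\|^2+\frac S4.
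$$

If $n=\bar U$, then $\Theta_{\bar u}=0$. Otherwise, apply (8) at $w_{\bar u}$ and compare $\nabla h_i(w_{\bar u})$ with $\nabla h_i(w_u)$. Conditions (4) and (5) give

$$
\mathbb E\|\Theta_{\bar u}\|^2\le\frac4n\,\mathbb E\big[\alpha^2+\sigma^2\|\nabla F(w_u)\|^2+\delta^2\|w_u-w_{\bar u}\|^2\big].
$$

The last term is absent when $K=1$. When $K\ge2$, we have $\sum_u\mathbb E\|w_u-w_{\bar u}\|^2\le\lambda^2K^2S$ and $n\ge m_{K/2}\ge(2\ell\lambda\delta K)^2$. That term therefore contributes at most $2S/\ell^2\le S/4$. Altogether,

$$
\sum_u\mathbb E\|\Theta_u\|^2\le\frac S2+\frac8n(N\alpha^2+\sigma^2\mathcal G)\,\mathbf 1_{n<\bar U}. \tag{16}
$$

**Descent.** Smoothness and $\lambda=1/(2L)$ give

$$
F(w_{u+1})\le F(w_u)-\frac\lambda2\|\nabla F(w_u)\|^2-\frac\lambda4\|v_u\|^2+\frac\lambda2\|\Theta_u\|^2.
$$

Summing and using (16) yields $\mathcal G\le4L\Delta_0+(8/n)(N\alpha^2+\sigma^2\mathcal G)\mathbf 1_{n<\bar U}$. If $n<\bar U$, then $8\sigma^2/n\le1/2$. This proves (14).

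**Cost.** For each level, $m_b\le8(\ell\delta b/L)^2$. Hence $L_{m_b}\ge L/(3\ell b)$ and $c(m_b)\le3\ell b\Lambda(n)/L$. There are at most $N/b$ steps of level $b$.

Similarly, $n<m_K$ gives $c(n)\le3\ell K\Lambda(n)/L$, and this also holds when $\delta=\infty$. At most $1+N/K$ steps are multiples of $K$. Adding these costs proves (15).

**The deadline.** Take $N=\lceil16L/\mu\rceil$. By Lemma 1, (15) and Markov's inequality, the window fails to finish within $\tau_n$ rounds with probability at most $1/4$. The new gap is at most $F(w_{\hat u})-F^*$ plus $\Delta_0$ times the indicator of failure. By (14) and Assumption 1,

$$
\mathbb E[\text{new gap}]\le\frac{\Delta_0}2+\frac{8\alpha^2}{\mu n}\mathbf 1_{n<\bar U}. \tag{17}
$$

Iterating (17) gives (10). ∎

## Appendix B: Proof of Proposition 1

Put $a=1/(64m)$. Let $\phi$ be one of the two functions $\phi_i=1$ and $\phi_i=1/p_i$. Define $S_\phi$ as the maximum of $(k-1)r\theta$ over all families of $k\ge2$ groups of mass at least $a$, at pairwise distance at least $r$, with $\phi\ge\theta$ on every group except possibly the first. Such families exist because $U\ge2$. Each is a barrier, since $\phi_i\le1/p_i$. It therefore suffices to prove

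$$
c(m)\le C\ell^4\big(\min\{1,S_1\}+S_{1/p}/M\big). \tag{18}
$$

**Ball growing.** Given $Y\subseteq\mathcal U$ and $r>0$, choose $y\in Y$ and the least integer $t\ge0$ with

$$
|Y\cap B(y,(t+1)r)|\le2\,|Y\cap B(y,tr)|.
$$

Then $t\le\log_2U$. Keep $Y\cap B(y,tr)$ as a *cluster*, delete the larger ball from $Y$, and repeat until nothing remains.

The resulting clusters form a *layer*. They cover at least half of $Y$, are at pairwise distance at least $r$, and lie in balls of radius less than $r\ell$. Repeating the construction on the uncovered clients partitions $Y$ into at most $\ell$ layers.

**Outliers.** Let $\rho^*$ and $\theta^*$ be the largest numbers for which the sets $\{i:d(i,o)\ge\rho^*\}$ and $\{i:\phi_i\ge\theta^*\}$ each have mass at least $2a$. We claim that

$$
\rho^*\theta^*\le8\ell S_\phi. \tag{19}
$$

Assume $\rho^*>0$ and put $r=\rho^*/(4\ell)$. We first find two sets $Y_1,Y_2$ of mass at least $a$ at distance at least $r$.

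- If $R_0\le\rho^*/4$, take $B_0$ and $\{i:d(i,o)\ge\rho^*\}$.
- Otherwise, form one layer of $\mathcal U$ at scale $r$. Its clusters lie in balls of radius less than $R_0$, so each has mass below $1/4$. Collect clusters until their mass reaches $1/8$. The remaining clusters also have mass at least $1/8$.

Every client is at distance at least $r/2$ from $Y_1$ or from $Y_2$. So some subset of $\{\phi\ge\theta^*\}$ of mass at least $a$ is that far from the same one of these sets. This two-group family gives $S_\phi\ge r\theta^*/2$, which is (19).

Call $i$ an *outlier* if $d(i,o)>\rho^*$ or $\phi_i>\theta^*$. Outliers have mass below $4a$. For $m<\bar U$, the sample contains one with probability at most $1/16$. For $m=\bar U$ there are none, since $4a<1/U$.

**The greedy tree.** List the distinct sampled clients other than $o$. Attach each to the nearest of $o$ and the earlier clients. Then $1/Q\le r_i\le d(i,o)$.

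For integer powers of two $\rho$ and $\theta$, say that $i$ has *type* $(\rho,\theta)$ if $r_i\in[\rho,2\rho)$ and $\phi_i\in[\theta,2\theta)$. Types with $\rho\theta<S_\phi/U$ contribute at most $4S_\phi$ in total to $\sum_ir_i\phi_i$. By (19), every non-outlier has $\rho\theta\le8\ell S_\phi$. At most $C\ell^2$ types lie between these bounds. Fix one of them.

Partition $\{\phi\ge\theta\}$ into layers at scale $r=\rho/(2\ell)$. Clusters have diameter less than $\rho$, while clients of this type are at pairwise distance at least $\rho$. So the number of such clients is at most the number of clusters that the sample hits.

Within a layer, make each cluster of mass at least $a$ a group. Merge the other clusters into groups of mass in $[a,2a)$, leaving a remainder of mass below $a$. By the definition of $S_\phi$, there are at most $1+S_\phi/(r\theta)$ groups.

In each group, and in the remainder, the expected number of clusters hit is at most one. Indeed, each of these is either a single cluster or has mass below $2a<1/m$. For $m=\bar U$, every cluster has mass at least $a$. The expected contribution of the type to $\sum_ir_i\phi_i$ is therefore at most

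$$
4\rho\theta\cdot\ell\Big(2+\frac{2\ell S_\phi}{\rho\theta}\Big)\le72\ell^2S_\phi .
$$

Sum over types and apply Markov's inequality with failure probability $1/16$. With probability at least $3/4$, for both choices of $\phi$ at once, the sample has no outlier and $\sum_ir_i\phi_i\le C\ell^4S_\phi$.

**The hub term.** On this event, it remains to bound $\min\{1,\sum_ir_i\}/p_o$. If every sampled client has $d(i,o)<1$, then (3) bounds it by $e^2\sum_ir_i/p_i$.

Otherwise $\rho^*=1$. For $\phi=1/p$, the choice of the hub gives $\phi\ge1/p_o$ on $B_0$. Hence $1/p_o\le\theta^*\le8\ell S_{1/p}$.

Thus the cost is at most the right side of (18) with probability at least $3/4$, which bounds its median. ∎

## Appendix C: Proof of Proposition 2

The instance has a sequence of blocks, each with one coordinate per group of the barrier. Passing a block will require visits to more than half of the groups.

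**Step 1: The functions.** Let $B\ge1$ be an integer and $I\ge2$ an even integer. The variables are $x_{jg}$, for $1\le j\le BI$ and $1\le g\le k$. Block $j$ belongs to *stage* $\lceil j/I\rceil$ and has scale $\varsigma_j=2^{1-\lceil j/I\rceil}$. Put $y_{jg}=\sqrt k\,x_{jg}/\varsigma_j$. Fix four scalar functions:

- $\Gamma$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\chi$ is smooth and compactly supported, with $\chi(t)=t$ on $[-1,1]$.
- $V(t)=\frac12\max\{-t-1,0\}^2$.
- $\Phi(-3)=0$, and $\Phi'$ is continuous, equal to $1/5$ on $[-2,2]$, zero outside $[-3,3]$, and linear in between.

Then $0\le\Phi\le1$. For $t\le2$ we have $|V'|+\Phi'\ge1/5$, and for $t\ge2$ we have $1-\Phi=\frac52\Phi'^2$. Also $V=\frac12V'^2$. Hence

$$
V+1-\Phi\le26\,(|V'|+\Phi')^2. \tag{20}
$$

Set $G_0=1$ and

$$
u_j=\frac1k\sum_g\Gamma(y_{jg}-1),\qquad \tilde G_j=\Gamma(8u_j-4),\qquad G_j=\Gamma(8u_j-5).
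$$

Let $Y_j$ be the sum of $\tilde G_l$ over the blocks $l\ge j$ in the same stage as $j$. Define

$$
F=\sum_j\frac{\varsigma_j^2}k\sum_g\big[V(y_{jg})+1-G_{j-1}\Phi(y_{jg})\big],
$$

$$
N_g=\sum_j\varsigma_j^2\,G_{j-1}\big(1-\Gamma(Y_j)\big)\,\chi(x_{jg}/\varsigma_j),
$$

$$
f_i=F+h_i,\qquad h_i=\frac1{5\sqrt k}\sum_g\Big(1-\frac{\mathbf 1_{i\in A_g}}{\pi(A_g)}\Big)N_g.
$$

The $h_i$ average to zero. Every summand of $F$ is nonnegative, $F=0$ when all $y_{jg}\ge3$, and $F(0)\le4I/3$.

**Step 2: Smoothness and the PŁ condition.** The functions $u_j$, $G_j$, $\tilde G_j$ and $k^{-1}\sum_g\Phi(y_{jg})$ lie in $[0,1]$. Their gradients have norm at most $C/\varsigma_j$ and are $C/\varsigma_j^2$-Lipschitz. The $j$th term of $F$ is therefore $C$-smooth. It involves only blocks $j-1$ and $j$, so $F$ is $C$-smooth.

Every contribution to every partial derivative of $F$ is nonpositive. Hence

$$
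|\partial_{jg}F|\ge\frac{\varsigma_j}{\sqrt k}\big(|V'(y_{jg})|+G_{j-1}\Phi'(y_{jg})\big).
$$

Write $\nabla_j$ for the gradient in block $j$. If $G_{j-1}=1$, then (20) bounds the $j$th term of $F$ by $26\|\nabla_jF\|^2$. In all cases that term is at most $\frac12\|\nabla_jF\|^2+\varsigma_j^2$.

Let $j^*$ be the first index with $G_{j^*}<1$, if there is one. Then $u_{j^*}<3/4$, so more than $k/4$ coordinates of that block have $y_{j^*g}<2$. This gives $\|\nabla F\|\ge\varsigma_{j^*}/10$. Also $\sum_{j>j^*}\varsigma_j^2\le\frac43I\varsigma_{j^*}^2$. Whether or not $j^*$ exists, we obtain

$$
F\le160I\,\|\nabla F\|^2.
$$

**Step 3: Heterogeneity.** Call $j$ *active* at $x$ if $Y_j<1$ and either $j=1$ or $u_{j-1}>5/8$. An inactive term of $N_g$ vanishes at $x$, together with its first two derivatives.

Each stage has at most one active index. Indeed, if $j<j'$ lie in one stage and $j'$ is active, then $\tilde G_{j'-1}=1$, so $Y_j\ge1$. An active $j$ also has $\tilde G_j<1$. Hence $G_j=0$, so $j^*$ exists and $j\ge j^*$.

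The function $Y_j$ is nonnegative, and its Hessian is block diagonal with norm at most $C/\varsigma_j^2$ everywhere. Therefore $\|\nabla Y_j\|^2\le CY_j/\varsigma_j^2$. By the product rule, an active term has gradient norm at most $C\varsigma_j$ and Hessian norm at most $C$.

The scales halve from stage to stage, and each term involves only its own stage and the preceding one. Thus

$$
\|\nabla N_g\|\le C\min\{1,\|\nabla F\|\},\qquad\|\nabla^2N_g\|\le C.
$$

Since a variance is at most the corresponding second moment,

$$
\frac1U\sum_i\|\nabla h_i\|^2\le\frac1{25k}\sum_g\frac{\|\nabla N_g\|^2}{\pi(A_g)}\le\frac{C_0}a\min\{1,\|\nabla F\|^2\} \tag{21}
$$

for an absolute constant $C_0\ge1$. The same calculation for gradient differences gives $(C_0/\sqrt a)$-similarity. We take $C_0$ large enough for this and for $F$ to be $C_0$-smooth. Since $k\le1/a$, we also have, for each $i$,

$$
\|\nabla h_i\|^2\le\frac{C}{ka^2}\min\{1,\|\nabla F\|^2\}. \tag{22}
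$$

**Step 4: What a client can reveal.** A *state* is a set of coordinates consisting of all blocks before some block $J$, together with at most $k/2$ coordinates of block $J$. The blocks before $J$ are called *open*. We allow $J=BI+1$. A coordinate is *dormant* if $|y_{jg}|<1$.

Consider the open region in which all coordinates outside a given state are dormant. There $u_l\le1/2$, and hence $G_l=\tilde G_l=0$, for all $l\ge J$. Consequently,

$$
F\ge\sum_{j>J}\varsigma_j^2, \tag{23}
$$

and no $f_i$ depends on the blocks after $J$.

A coordinate $(J,g)$ outside the state enters $F$ only through the term $-\varsigma_JG_{J-1}x_{Jg}/(5\sqrt k)$. If $i\notin A_g$, it enters $h_i$ through exactly the opposite term. So, in this region, $f_i$ depends only on the coordinates of the state, provided that the state contains $(J,g)$ whenever $i\in A_g$.

**Step 5: Scaling and hiding.** Set $C_1=640C_0$ and

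$$
I=2\Big\lfloor\frac{L'}{C_1\mu}\Big\rfloor,\qquad B=\Big\lfloor\log_4\frac z\varepsilon\Big\rfloor,\qquad \frac{L'\eta^2}{C_0}=\frac{3z}{4I}.
$$

For each pair $(j,g)$, reserve $D_0$ coordinates of $w$. Choose one of them uniformly and independently, and call it the *position* of $(j,g)$. Let $x(w)$ list the chosen coordinates. The instance is

$$
w\mapsto\frac{L'\eta^2}{C_0}\,f_i\big(x(w)/\eta\big).
$$

By Steps 2 and 3, its objective $\hat F$ is $L$-smooth and $\mu$-PŁ, with initial gap at most $z$, and its losses are $\delta$-similar. Gradients are scaled by $L'\eta/C_0$, whose square is at most $480\mu z$. By (21) and $s(z)\ge C_1/a$, the variance of the client gradients is at most

$$
\frac{480C_0}a\min\{\mu z,\|\nabla\hat F\|^2\}\le(s(z)-1)\min\{\mu z,\|\nabla\hat F\|^2\}\le\alpha^2+(\sigma^2-1)\|\nabla\hat F\|^2.
$$

Thus (4) holds.

**Step 6: An idealized run.** We attach a state to the server and to each chain. The server's state is initially empty, and each chain starts with the server's current state.

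- When a chain arrives at a client in $A_g$, add $(J,g)$ to its state. If block $J$ now has more than $k/2$ coordinates in the state, open it and add $(J+1,g)$, if that block exists. Since $k\ge2$, the result is a state.
- Answer every query using the local loss in which the coordinates outside the chain's state are frozen at zero.
- At the end of a round, add the states of the delivered chains to the server's state. Open the current block if more than $k/2$ of its coordinates are present.

Treat the final output as a query by the server. Call a query *bad* if some coordinate outside the corresponding state is not dormant. By Step 4, the real and idealized runs coincide unless the idealized run contains a bad query.

Fix a pair $(j,g)$, a query index, the algorithm's random choices, and all other positions. Suppose that $(j,g)$ is outside the state at this query. Then its position was used neither earlier in this chain nor in any chain delivered in an earlier round. The query is therefore determined by the pattern of deliveries, which has at most $2^{MT}$ values.

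Let $R$ bound the query norms. A given query makes at most $kR^2/(\eta\varsigma_j)^2$ of the $D_0$ possible positions non-dormant. So this pair makes this query bad with probability at most $2^{MT}kR^2/(\eta^2\varsigma_j^2D_0)$. The bounds on the numbers of pairs and queries do not depend on $D_0$. For large $D_0$, the probability of any bad query is at most $0.05$.

**Step 7: Counting open blocks.** Let $O_T$ be the number of blocks open at the server after $T$ idealized rounds. Condition on the positions, the algorithm's random choices, and the earlier rounds. Each chain of the current round then has a fixed route, which it follows until a link fails.

List the groups met on this route, and merge consecutive repetitions into *runs*. Let $Z$ be the number of runs, and let $Z'$ be the number of runs in $A_2,\dots,A_k$. Only the first arrival of a run can change the state, and it adds at most two coordinates individually.

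*Sequential bound.* The route has length at least $(Z-1)r$ and fewer than $Q$ client-to-client hops. Since $r\le1$, it is delivered with probability at most $e^{2-Zr}$. Integrating the tail bound $\min\{1,Me^{2-tr}\}$ shows that the largest $Z$ among the delivered chains has expectation at most $(3+\ln M)/r$.

Put $k'=\lfloor k/2\rfloor\ge(k-1)/2$. After opening a block, a chain needs at least $k'$ further runs to open the next. The merge at the server opens at most one additional block. Hence

$$
\mathbb EO_T\le T\Big(2+\frac{3+\ln M}{k'r}\Big). \tag{24}
$$

*Work bound.* Suppose that $Z'\ge1$. Split the route at its first and last visits to $A_2\cup\dots\cup A_k$. Each outer part succeeds with probability at most $\theta^{-1/2}$, and the middle part with probability at most $e^{2-Z'r}$. Thus

$$
\mathbb E[Z'\mathbf 1_{\rm delivered}]\le\theta^{-1}\max_{t\ge0}te^{2-tr}=\frac e{r\theta}.
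$$

For every block open at the server, delivered chains have individually added at least $k'$ of its coordinates with $g\ne1$. Hence

$$
\mathbb EO_T\le\frac{2eMT}{k'r\theta}. \tag{25}
$$

Together, (24) and (25) give $\mathbb EO_T\le C\ell T/\gamma$. If the constant in (13) is large enough, this is at most $BI/8$. So, with probability at least $0.7$, no query is bad and $O_T<BI/2$.

On that event at least $I/2$ blocks follow the current block. By (23), the gap of the output is at least

$$
\frac{3z}{4I}\cdot\frac I2\cdot4^{1-B}\ge\frac{3\varepsilon}2 .
$$

By averaging, some fixed choice of positions gives the same probability bound. ∎

## Appendix D: Proofs of Theorems 2 and 3

**Upper bound in Theorem 2.** Put $z_j=(3/4)^j\Delta$. In window $j$, use the least $n_j\in\mathcal B$ with $n_j\ge\min\{24s(z_j),\bar U\}$. By (17) and induction, the expected gap after window $j$ is at most $z_j$. Stop at the first $j$ with $z_j\le\varepsilon$.

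The hypothesis gives $L_{n_j}\ge\mu$, so $c(n_j)\le\Lambda(n_j)/\mu$. For every window except the last, $n_j\le96s(z)$ on $[z_j,z_{j-1}]\subseteq[\varepsilon,\Delta]$. For the last window, the same inequality holds on $[\varepsilon,4\varepsilon/3]$. Summing the durations $\tau_{n_j}$ gives the upper bound in (12).

Distinct clients are at distance at least $1/Q$, so $c(2)\ge c_0/Q$. If $Q\le L/\mu$, then $c_0\le2\Lambda(2)/\mu$, and the term containing $c_0$ is absorbed.

**Lower bound in Theorem 2.** Let $b=1/(256C_1)$. For each $m\in\mathcal B$ with $m\le bs(\varepsilon)$, let $z^{(m)}$ be the largest $z\in[\varepsilon,\Delta]$ with $m\le bs(z)$.

Apply Proposition 2 to the barrier of Proposition 1, with $z=\max\{z^{(m)},4\varepsilon\}$. Its hypotheses hold because $s(z)\ge s(z^{(m)})/4\ge64C_1m$ and $L'\ge L_m/8\ge C_1\mu$. Since $0.7\cdot\frac32>1$, we obtain

$$
T^*(\varepsilon)\ge\frac{L_mc(m)}{C\ell^5\mu}\ln\frac{z^{(m)}}\varepsilon .
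$$

On the other hand, $\mathcal T_b(\varepsilon)\le\mu^{-1}\sum_mL_mc(m)\ln(z^{(m)}/\varepsilon)$, and this sum has at most $\ell$ terms. ∎

**Theorem 3.** For the upper bound, run one window with $N=\lceil96L\Delta/\varepsilon\rceil$ and the least $n\in\mathcal B$ with $n\ge\min\{192n_\varepsilon,\bar U\}$. By (14), $\mathbb E\|\nabla F(w_{\hat u})\|^2\le\varepsilon/6$.

Set the deadline to six times the bound on the expected duration given by Lemma 1 and (15). Two applications of Markov's inequality give success probability at least $2/3$. The stated number of rounds follows because $c(n)\le\Lambda(n)/L_n\le\Delta\Lambda(n)/\varepsilon$.

For the lower bound, fix $m\in\mathcal B$ with $m\le n_\varepsilon/C$. Apply Propositions 1 and 2 with $\mu=2\varepsilon/\Delta$, $z=\Delta$ and target gap $\Delta/4$. Their hypotheses hold because $s(\Delta)\ge n_\varepsilon/2$ and because of the assumed bound on $\varepsilon$.

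If $T\le\Delta L_mc(m)/(C\ell^5\varepsilon)$, the gap of the output is at least $3\Delta/8$ with probability at least $0.7$. The instance is $\mu$-PŁ, so on that event $\|\nabla F(w^T)\|^2\ge3\varepsilon/2$. Maximizing over $m$ gives the lower bound. ∎
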